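\documentclass[a4paper,10pt]{article}
\usepackage[a4paper,total={6.6in,9.7in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\EE}{\mathcal E}
\newcommand{\eps}{\epsilon}

\title{Two Timescale Stochastic Approximation with Blindly Controlled Markov Noise: an Exact Step-size Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic approximation with controlled Markov noise is described by differential inclusions. This is so even when all actions preserve the same law, because the controller may react to the state of the noise. We ask what remains of the inclusion when the controller is \emph{blind}, that is, sees only the latest iterates. The answer is an exact threshold. Let the kernel be $\alpha$-H\"older in the iterates, and let $a(n)$ and $b(n)\propto n^{-\beta}$, $0<\beta<1$, be the slower and faster step sizes. If $n\,a(n)\,b(n)^{2\alpha/(1+\alpha)}\to0$, then for every measurable feedback and almost every initial point the inclusion collapses to an o.d.e. Otherwise this can fail. If this sequence is unbounded, a blind controller can use the digits of a convergent faster iterate as a memory, and make every point that the inclusion can reach from equilibrium a limit point of the slower iterate. For each $\alpha<1$ this happens with some square-summable step sizes. We find the threshold for every concave modulus of continuity and for both timescales, and apply the positive result to temporal difference learning with replay.
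\end{abstract}

\section{Introduction}

The o.d.e.\ method studies a stochastic recursion by averaging out its noise. In a two timescale scheme \cite{borkartt} this is done twice, once for each of two step-size sequences. Karmakar and Bhatnagar \cite{KB}, building on Borkar \cite{borkar}, allow the noise to be a Markov process driven by the iterates and by an additional control process. Their limits are differential inclusions built from ergodic occupation measures.

Such an inclusion records two different powers of the controller. It may choose between actions with different invariant laws, and it may match its action to the current state. The second power matters by itself. Let $Z_n,A_n\in\{-1,1\}$ and
\begin{equation}\label{toy}
\theta_{n+1}=\theta_n+a(n)(Z_n-\theta_n),\qquad E[Z_{n+1}\mid\text{past}]=\tfrac12A_nZ_n .
\end{equation}
Both actions preserve the uniform law, so an open-loop control leads to $\dot\theta=-\theta$. But $A_n=Z_n$ leads to $\dot\theta=\frac12-\theta$, and the inclusion is $\dot\theta\in[-\frac12,\frac12]-\theta$.

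Now suppose that the controller sees only the latest iterates, as does a scheduler that reads the parameters of a learner but not its data. Is the inclusion still needed? The iterates move slowly, but their low-order digits depend on the recent noise, and a discontinuous feedback can read these digits.

We show that the answer depends on one sequence $\EE_n$, defined in (\ref{budget}). For an $\alpha$-H\"older kernel and $b(n)\propto n^{-\beta}$, $0<\beta<1$,
\[
\EE_n\asymp n\,b(n)^{2\alpha/(1+\alpha)} .
\]
Informally, $\EE_n$ is the number of digits of a randomly initialized iterate that can be cleared by time $n$. Biasing the slower iterate for one unit of o.d.e.\ time uses up about $1/a(n)$ cleared digits. We prove the following.
\begin{enumerate}[label=(\roman*)]
\item If $a(n)\EE_n\to0$, then from almost every initial point the slower iterate follows an o.d.e., whatever the feedback, provided the iterates stay bounded. No tracking by the faster iterate is required.
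\item If $\limsup a(n)\EE_n>0$, this can fail with probability one from almost every initial point.
\item If $\limsup a(n)\EE_n=\infty$, the whole reachable set of the inclusion can appear. For (\ref{toy}), every point of $[-\frac12,\frac12]$ becomes a limit point.
\end{enumerate}
The same holds for the faster iterate, with $b(n)\EE_n$ in place of $a(n)\EE_n$. Its critical exponent is therefore $\beta=(1+\alpha)/(1+3\alpha)$.

The closest earlier results are \cite{borkar,KB} and the set-valued extension \cite{YB}. They do not distinguish a blind controller from a fully informed one. The recent stability theorem of \cite{MCLZ} concerns an uncontrolled chain. One could absorb a blind control into the kernel, but the kernel is then only measurable in the iterates, while the Poisson equation method \cite{BMP} needs it to be regular. For example, Fort et al.\ \cite{FMSV} allow a discontinuous vector field but keep a H\"older kernel. Irregular kernels have been handled by changing the algorithm so that it updates more and more rarely; see \cite[Section 3.3]{AV} and \cite[Section 6]{LV}. None of these works gives a step-size threshold of the present kind.

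Several ideas in our proofs come from elsewhere. Averaging for most initial conditions, by means of a nearly preserved volume, goes back to Anosov \cite{anosov}; see Kifer \cite{kifer}. Veretennikov \cite{ver} averages diffusions whose coefficients are measurable in the slow variable. Tail bounds by perturbation of a Markov operator are as in Lezaud \cite{lezaud}. Signalling through low-order digits is known in decentralized control \cite{SA}, and the accounting of cleared memory follows Bennett's discussion of Maxwell's demon \cite{bennett}. Our contribution is the exact rate $\EE_n$, together with a construction that attains it using a time-homogeneous Lipschitz recursion.

Section \ref{sec_def} gives the setting and states the theorems. Section \ref{mres} proves (i). Section \ref{nec} proves (ii) and (iii) and discusses the other hypotheses. Section \ref{app} treats temporal difference learning, and Section \ref{concl} concludes.

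\section{Background, Problem Definition, and Assumptions}\label{sec_def}

\subsection{\textit{Definitions and Notation}}

Norms of vectors are Euclidean, and $B_R$ is the closed ball of radius $R$ about the origin. Given step sizes $c(n)$, call a sequence $\{\xi_n\}$ \emph{$c$-negligible} if for every $T>0$
\[
\lim_{i\to\infty}\ \sup\Big\{\Big\|\sum_{n=i}^{j-1}c(n)\xi_n\Big\|\ :\ j>i,\ \sum_{n=i}^{j-1}c(n)\le T\Big\}=0 .
\]
Internally chain transitive sets are defined as in \cite{BHS}. For an o.d.e.\ with a globally asymptotically stable equilibrium, that equilibrium is the only such set. The next lemma is \cite[Proposition 1.3 and Theorem 3.6]{BHS}, applied after truncating $F$ outside a large ball.

\begin{lem}\label{bhs}
Let $F$ be continuous, $c(n)\to0$ and $\sum_nc(n)=\infty$. Suppose that the sequence $\theta_{n+1}=\theta_n+c(n)[F(\theta_n)+\xi_n]$ is bounded and that $\{\xi_n\}$ is $c$-negligible. Then its limit set is internally chain transitive for $\dot\theta=F(\theta)$.
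\end{lem}

A \emph{modulus} is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. For $b>0$ define $\ell(b)$ and $\eps(b)$ by
\[
\ell(b)\,\omega(\ell(b))=b,\qquad \eps(b)=\omega(\ell(b))=b/\ell(b).
\]
Both functions are non-decreasing and tend to $0$ with $b$. By concavity, $\eps(b)^2/b=\omega(\ell(b))/\ell(b)$ is non-increasing. Hence
\begin{equation}\label{scal}
\eps(b)\le\eps(Kb)\le\sqrt K\,\eps(b)\quad(K\ge1),\qquad b=O(\eps(b)^2)\quad(b\to0).
\end{equation}
If $\omega(t)=t^\alpha$, then $\eps(b)=b^{\alpha/(1+\alpha)}$.

\subsection{\textit{Problem Definition}}

Let $S$ and $U$ be compact metric spaces and write $x_n=(\theta_n,w_n)\in\R^{d+k}$. We study
\begin{align}
\theta_{n+1}&=\theta_n+a(n)\,h(x_n,Z_n),\label{slow}\\
w_{n+1}&=w_n+b(n)\,g(x_n,Z_n),\label{fast}\\
P(Z_{n+1}\in\cdot\mid\F_n)&=p(\cdot\mid Z_n,A_n,x_n),\label{noise}
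\end{align}
where $\F_n=\sigma(x_0,Z_0,\dots,Z_n)$. This is the scheme of \cite{KB} with one noise process and no separate martingale term. Bounded i.i.d.\ noise can be included as a coordinate of $Z_n$. Note that $x_{n+1}$ is $\F_n$-measurable: it is the latest iterate at the moment when $Z_{n+1}$ is drawn.

\begin{defn}
The control is \emph{blind} if $A_n=\sigma_n(x_{n+1})$ for some Borel maps $\sigma_n:\R^{d+k}\to U$.
\end{defn}

Nothing else is asked of the maps $\sigma_n$. We assume the following.
\begin{enumerate}[label=\textbf{(B\arabic*)}]
\item The positive sequences $a(n)$, $b(n)$ and $a(n)/b(n)$ are non-increasing and tend to $0$. Also $a(0)\le b(0)$ and $\sum_na(n)=\infty$.
\item The map $(h,g)$ is jointly continuous, and is Lipschitz in $x$ with a constant $L<1/b(0)$ that does not depend on $z$.
\item The kernel $p$ is weakly continuous. For each $x$, the Markov operators $P_{a,x}=p(\cdot\mid\cdot,a,x)$, $a\in U$, have a common invariant law $\pi_x$. For each $R$ there is $\kappa_R<1$ such that
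\[
\|P_{a,x}f\|_{L^2(\pi_x)}\le\kappa_R\|f\|_{L^2(\pi_x)}\quad\text{whenever }\pi_x(f)=0,\ a\in U,\ x\in B_R .
\]
\item The law $\pi_x$ has a positive, jointly measurable density $\pi_x(z)$ with respect to a fixed probability $\varpi$. There is a modulus $\omega$ such that, for $x,x'\in B_R$ and all $z,a$,
\[
\pi_{x'}(z)\le e^{C_R\omega(\|x-x'\|)}\pi_x(z),\qquad p(\cdot\mid z,a,x')\le e^{C_R\omega(\|x-x'\|)}p(\cdot\mid z,a,x).
\]
\end{enumerate}

\begin{rmk}\label{doeblin}
The contraction in \textbf{(B3)} is automatic if $S$ is finite and the transition probabilities are locally bounded below by some $c\in(0,1)$. Indeed, $P_{a,x}=c\,\pi_x+(1-c)P'$ for a Markov operator $P'$ that preserves $\pi_x$.
\end{rmk}

\subsection{\textit{The faster attractor and the convergence theorems}}

Put $\bar h(x)=\int h(x,z)\pi_x(dz)$ and $\bar g(x)=\int g(x,z)\pi_x(dz)$. Both are continuous.
\begin{enumerate}[label=\textbf{(B\arabic*)},start=5]
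\item There are a continuous map $\lambda:\R^d\to\R^k$ and a function $V\ge0$, with $V$ and $\nabla_wV$ continuous, such that $V$ vanishes exactly on the graph of $\lambda$ and $\nabla_wV\cdot\bar g<0$ off this graph.
\end{enumerate}
Let $\bar b_n=\frac1n\sum_{i<n}b(i)$ and
\begin{equation}\label{budget}
\EE_n=n\,\eps(\bar b_n)^2+\log(n+1).
\end{equation}
The sequence $\EE_n$ is non-decreasing, since $n\bar b_n$ and $\eps(\bar b_n)^2/\bar b_n$ are. The sequence $\EE_n/n$ decreases to $0$. In particular $\EE_{2n}\le2\EE_n$.

\begin{thm}[The inclusion collapses]\label{pos}
Assume \textbf{(B1)--(B5)} and fix a blind control. For $\mathrm{Leb}\otimes\varpi$-almost every $(x_0,Z_0)$, the following hold a.s.\ on the event $\{\sup_n\|x_n\|<\infty\}$.
\begin{enumerate}[label=(\roman*)]
\item If $a(n)\EE_n\to0$, the limit set of $\{\theta_n\}$ is internally chain transitive for $\dot\theta=\bar h(\theta,\lambda(\theta))$.
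\item If $b(n)\EE_n\to0$, then also $\|w_n-\lambda(\theta_n)\|\to0$.
\end{enumerate}
\end{thm}

For instance, (i) holds for every modulus when $a(n)=O(1/n)$.

The converse applies to a whole class of slower recursions. A \emph{plant} consists of finite sets $S_0=\{0,\dots,r-1\}$ and $U_0$, stochastic matrices $P_a$, $a\in U_0$, and a recursion
\begin{equation}\label{plant}
\theta_{n+1}=\theta_n+a(n)h_0(\theta_n,W_n),\qquad P(W_{n+1}\in\cdot\mid\F_n)=P_{A^0_n}(W_n,\cdot),
\end{equation}
with the following properties. The matrices have positive entries and a common invariant law $\pi^0$. The field $h_0$ is Lipschitz in $\theta$ with constant less than $1/b(0)$, and $\theta\cdot h_0(\theta,W)\le C-c\|\theta\|^2$ for some $C,c>0$. Finally, writing $h_0(\theta,\nu)=\sum_W\nu(W)h_0(\theta,W)$, the o.d.e.\ $\dot\theta=h_0(\theta,\pi^0)$ has a globally asymptotically stable equilibrium $\theta^*$.

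Let $D$ be the set of invariant laws of $W_n$ under stationary randomized state-feedback policies. The inclusion of \cite{borkar,KB} for the plant is
\begin{equation}\label{di}
\dot\theta\in\hat h(\theta)=\{h_0(\theta,\nu):\nu\in D\}.
\end{equation}
Let $\mathcal R$ be the closure of the set of points that solutions of (\ref{di}) reach from $\theta^*$.

Call $b(n)$ \emph{regular} if $n(b(n-1)/b(n)-1)\to\beta\in(0,1)$. Then $b(n)=n^{-\beta+o(1)}$ and $\bar b_n\sim b(n)/(1-\beta)$. By (\ref{scal}), $\EE_n\asymp n\,\eps(b(n))^2$.

\begin{thm}[The inclusion returns]\label{neg}
Fix a modulus $\omega$, step sizes satisfying \textbf{(B1)} with $b(n)$ regular, and a plant. There is a system satisfying \textbf{(B1)--(B5)} for this $\omega$, with $k=4$, $S=S_0\times\{\pm1\}^2$ and slower recursion (\ref{plant}), and there is a blind control, with the following properties. From almost every initial point, almost surely, the iterates are bounded, $w_n\to0$, and:
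\begin{enumerate}[label=(\roman*)]
\item if $\limsup a(n)\EE_n>0$ and $\hat h(\theta^*)\ne\{0\}$, then $\theta_n$ does not converge to $\theta^*$;
\item if $\limsup a(n)\EE_n=\infty$, then every point of $\mathcal R$ is a limit point of $\{\theta_n\}$.
\end{enumerate}
Statements (i) and (ii) also hold with $b(n)$ in place of $a(n)$, when the plant is run with steps $b(n)$ and adjoined to the faster iterate. If $\omega(t)=t$, the kernel can be taken independent of the iterates.
\end{thm}

\begin{cor}\label{power}
Let $\omega(t)=t^\alpha$ with $0<\alpha\le1$. Let $a(n)\propto(n+1)^{-\beta'}$ and $b(n)\propto(n+1)^{-\beta}$ satisfy \textbf{(B1)}, with $0<\beta<\beta'\le1$. The conclusion of Theorem \ref{pos}(i) holds for all systems satisfying \textbf{(B2)--(B5)} and all blind controls if and only if
\[
\beta'+\frac{2\alpha}{1+\alpha}\,\beta>1 .
\]
The conclusion of Theorem \ref{pos}(ii) holds for all of them if and only if $\beta>(1+\alpha)/(1+3\alpha)$.
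\end{cor}

For $\alpha<1$, both conclusions thus fail for some $\frac12<\beta<\beta'$.

\begin{rmk}
Theorem \ref{neg}(ii) is the most that one can ask. Suppose that $(\theta-\theta')\cdot(h_0(\theta,W)-h_0(\theta',W))\le-c\|\theta-\theta'\|^2$, as in (\ref{toy}). Two solutions of (\ref{di}) driven by the same $\nu(t)\in D$ then approach each other exponentially, so every compact invariant set lies in $\mathcal R$. If $\sum_na(n)^2<\infty$, the limit set under any control is such a set \cite{borkar}. The blind controller therefore makes the limit set exactly $\mathcal R$, the largest that a fully informed controller could produce.
\end{rmk}

\section{Main Results}\label{mres}

The proof of Theorem \ref{pos} uses a measure on $\R^{d+k}\times S$ that the scheme nearly preserves. We obtain it by smoothing $\pi_x$ at a length scale $\ell$. Moving the iterate then distorts it by $b(n)\omega(\ell)/\ell$. Moving the noise distorts it only by $\omega(\ell)^2$, as the first lemma shows. The scale $\ell(b)$ balances these two errors.

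\begin{lem}\label{norm}
Let $P$ be a Markov operator that preserves $\pi$ and has norm at most $\kappa<1$ on the centred functions of $L^2(\pi)$. Let $\tilde\pi$ be a probability, $K$ a Markov kernel and $f$ a function such that
\[
e^{-\eta}\pi\le\tilde\pi\le e^{\eta}\pi,\qquad e^{-\eta}P\le K\le e^{\eta}P,\qquad |f|\le\eta,\qquad\pi(f)=0 .
\]
Then $\mathsf A:u\mapsto K(e^fu)$ has norm at most $e^{C\eta^2}$ on $L^2(\tilde\pi)$, where $C$ depends only on $\kappa$.
\end{lem}

\begin{proof}
The norm is at most $e^{3\eta}$, so we may assume that $\eta$ is small. Let $\Pi u=\tilde\pi(u)1$ and $\Pi_0u=\pi(u)1$. In operator norm on $L^2(\tilde\pi)$,
\[
\mathsf A=P+O(\eta),\qquad\Pi=\Pi_0+O(\eta),\qquad\|P-\Pi_0\|\le e^\eta\kappa .
\]
Since $\Pi_0P=P\Pi_0=\Pi_0$, the blocks $\Pi\mathsf A(I-\Pi)$ and $(I-\Pi)\mathsf A\Pi$ are $O(\eta)$. The block $(I-\Pi)\mathsf A(I-\Pi)$ has norm at most $\kappa'=(1+\kappa)/2$. Since $K1=1$ and $\pi(Pf)=0$, the remaining block is
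\[
\tilde\pi(Ke^f)=1+\tilde\pi(Kf)+O(\eta^2)=1+O(\eta^2).
\]
So $\|\mathsf A\|$ is at most the largest eigenvalue of $\left(\begin{smallmatrix}1+C\eta^2&C\eta\\C\eta&\kappa'\end{smallmatrix}\right)$. This is at most $1+C\eta^2+C^2\eta^2/(1-\kappa')$.
\end{proof}

For the rest of this section fix a blind control and a radius $R$. Call a measurable function $f$ on $B_R\times S$ \emph{centred} if $\int f(x,z)\pi_x(dz)=0$ for all $x$. ``Almost surely'' will mean: for almost every initial point, a.s.\ on $\{\sup_n\|x_n\|\le R\}$.

\begin{lem}\label{fluct}
There is a constant $C'$ such that, for every centred $f$ with $|f|\le1$, almost surely
\[
\Big|\sum_{n=i+1}^{N}f(x_n,Z_n)\Big|\le C'\sqrt{(N-i)\,\EE_N}\qquad\text{for all large $N$ and all $0\le i<N$.}
\]
\end{lem}

\begin{proof}
Fix $i<N$ and put $\ell=\ell(\bar b_N)\le\ell(b(0))$. Constants below do not depend on $i$, $N$ or $f$. Let $\chi$ be a smooth probability density supported in $B_1$, and set
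\[
\tilde\pi_x(z)=\int\pi_{x-\ell y}(z)\chi(y)\,dy .
\]
By \textbf{(B4)} and $\int\nabla\chi=0$, for $x\in B_R$ we have
\begin{equation}\label{moll}
\big|\log\tilde\pi_x(z)-\log\pi_x(z)\big|\le C\omega(\ell),\qquad\|\nabla_x\log\tilde\pi_x(z)\|\le C\omega(\ell)/\ell .
\end{equation}
We work in $L^2(B_R\times S,\ dx\,\tilde\pi_x(dz))$ and split each step into two parts.

\emph{Moving the iterate.} Write (\ref{slow})--(\ref{fast}) as $x_{n+1}=F_{n,Z_n}(x_n)$. By \textbf{(B2)}, $F_{n,z}$ is a bijection of $\R^{d+k}$ whose inverse has Lipschitz constant at most $(1-Lb(n))^{-1}$. Both maps move points of $B_R$ by at most $Cb(n)$. Let
\[
\mathsf T_nu(x,z)=u(F_{n,z}(x),z)\,1\{F_{n,z}(x)\in B_R\}.
\]
A change of variables for each fixed $z$, together with (\ref{moll}), gives
\[
\|\mathsf T_n\|^2\le(1-Lb(n))^{-(d+k)}e^{Cb(n)\omega(\ell)/\ell}.
\]
Since $\omega(\ell)/\ell$ is bounded below, $\log\|\mathsf T_n\|\le Cb(n)\omega(\ell)/\ell$.

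\emph{Moving the noise.} Given $x_{n+1}=x$ and $Z_n=z$, the next state has law
\[
K_{n,x}(z,\cdot)=p\big(\cdot\mid z,\sigma_n(x),F_{n,z}^{-1}(x)\big).
\]
The action $\sigma_n(x)$ does not depend on $z$; this is where blindness is used. By \textbf{(B4)}, $K_{n,x}$ is therefore within a factor $e^{C\omega(b(n))}$ of the single kernel $P_{\sigma_n(x),x}$. Let $s\in\R$, and put $s_n=s$ for $i<n\le N$ and $s_n=0$ otherwise. Define
\[
\mathsf Q_nu(x,z)=\int K_{n,x}(z,dy)\,e^{s_{n+1}f(x,y)}u(x,y).
\]
Lemma \ref{norm}, applied for each $x$, gives $\log\|\mathsf Q_n\|\le C(\omega(\ell)^2+\omega(b(n))^2+s_{n+1}^2)$. Considering the cases $b(n)\le\ell$ and $b(n)>\ell$, and using concavity in the second, we get
\[
\omega(b(n))^2\le\omega(\ell)^2+Cb(n)\omega(\ell)/\ell .
\]

\emph{Summing the errors.} By the choice of $\ell$,
\[
\sum_{n<N}b(n)\,\omega(\ell)/\ell=N\omega(\ell)^2\le\EE_N .
\]
Let $G_N=\{x_0,\dots,x_N\in B_R\}$ and $\Sigma=\sum_{n=i+1}^Nf(x_n,Z_n)$. The Markov property gives
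\[
E_{x,z}[e^{s\Sigma};G_N]=(\mathsf T_0\mathsf Q_0\cdots\mathsf T_{N-1}\mathsf Q_{N-1}1)(x,z).
\]
Let $\mathbf P=\int_{B_R\times S}P_{x,z}\,dx\,\pi_x(dz)$. This finite measure on paths does not depend on $N$. The Cauchy--Schwarz inequality and (\ref{moll}) yield
\[
\int_{G_N}e^{s\Sigma}\,d\mathbf P\le C\exp\{C\EE_N+Cs^2(N-i)\}.
\]
Take $s=\pm\sqrt{\EE_N/(N-i)}$ and $C'=2C+3$. Then
\[
\mathbf P\Big(G_N,\ |\Sigma|>C'\sqrt{(N-i)\EE_N}\Big)\le2Ce^{-3\EE_N}\le2C(N+1)^{-3}.
\]
This is summable over all pairs $i<N$, and the Borel--Cantelli lemma finishes the proof.
\end{proof}

\begin{lem}\label{negl}
Let $c(n)$ be positive and non-increasing with $c(n)\EE_n\to0$. If $f$ is bounded and centred, then $\{f(x_n,Z_n)\}$ is almost surely $c$-negligible.
\end{lem}

\begin{proof}
Fix $K\ge1$. Starting from $n_0=i$, form blocks $[n_l,n_{l+1})$ of lengths $L_l=\lceil K\EE_{n_l}\rceil$. For large $i$ we have $L_l\le n_l$, and hence $L_{l+1}\le2L_l$. By Lemma \ref{fluct}, the partial sums of $f(x_n,Z_n)$ within block $l$ are at most $CK^{-1/2}L_l$ in absolute value. By Abel summation, the partial sums weighted by $c(n)$ are at most $CK^{-1/2}c(n_l)L_l$. For $l\ge1$,
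\[
c(n_l)L_l\le2\sum_{n_{l-1}\le n<n_l}c(n).
\]
So whenever $\sum_{n=i}^{j-1}c(n)\le T$,
\[
\Big|\sum_{n=i}^{j-1}c(n)f(x_n,Z_n)\Big|\le CK^{-1/2}\big(c(i)\lceil K\EE_i\rceil+2T\big).
\]
Let $i\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pos}]
It suffices to treat each integer $R$. The function $\Delta=-\nabla_wV\cdot\bar g$ is continuous, non-negative, and positive off the graph of $\lambda$. For rational $\delta>0$, mollification gives a smooth $V^\delta$ with $|V^\delta-V|\le\delta$ and $\|\nabla_wV^\delta-\nabla_wV\|\le\delta$ on $B_R$. The function $f_\delta=\nabla_wV^\delta\cdot(g-\bar g)$ is centred. Since $a(n)=o(b(n))$, Taylor's formula gives, for large $n$,
\begin{equation}\label{lyap}
V^\delta(x_{n+1})-V^\delta(x_n)\le b(n)\big[-\Delta(x_n)+f_\delta(x_n,Z_n)+C\delta\big],
\end{equation}
with $C$ independent of $\delta$.

(i) Multiply (\ref{lyap}) by $a(n)/b(n)$ and sum over $[i,j)$, where $\sum_{n=i}^{j-1}a(n)\le T$. By Abel summation, the left side is at most $2\sup_{B_R}|V^\delta|\,a(i)/b(i)$ in absolute value, and this tends to $0$. The terms $f_\delta(x_n,Z_n)$ are $a$-negligible by Lemma \ref{negl}. As $\delta$ is arbitrary, $\{\Delta(x_n)\}$ is $a$-negligible.

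By compactness, for every $\delta>0$ there is $C_\delta$ such that $\|\bar h(x)-\bar h(\theta,\lambda(\theta))\|\le\delta+C_\delta\Delta(x)$ on $B_R$. Hence $\bar h(x_n)-\bar h(\theta_n,\lambda(\theta_n))$ is $a$-negligible. So is $h(x_n,Z_n)-\bar h(x_n)$, by Lemma \ref{negl}. Now apply Lemma \ref{bhs}.

(ii) Fix $v>0$. Choose $\mu>0$ with $\Delta\ge\mu$ on $B_R\cap\{V\ge v\}$, and $\delta\le v$ with $C\delta\le\mu/2$. Suppose that $V(x_n)\ge v$ for $i\le n<j$, and let $t=\sum_{n=i}^{j-1}b(n)$. By Lemma \ref{negl}, the terms $b(n)f_\delta(x_n,Z_n)$ sum to $o(1)(1+t)$ as $i\to\infty$, uniformly in $j$. So for large $i$, (\ref{lyap}) gives
\[
V(x_j)\le V(x_i)+3v-\mu t/4 .
\]
Thus $V(x_n)<v$ infinitely often. Since $V(x_{n+1})-V(x_n)\to0$, the same inequality gives $\limsup V(x_n)\le5v$. Therefore $V(x_n)\to0$, and $\|w_n-\lambda(\theta_n)\|\to0$ by compactness.
\end{proof}

\section{Discussion on the assumptions: Necessity of the step-size conditions}\label{nec}

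We now prove Theorem \ref{neg}. The faster iterate is $w=(\tau,\zeta,y,u)$. The pair $(\tau,\zeta)$ is a clock, which lets a time-homogeneous field follow a schedule. The coordinate $y$ is a register. The coordinate $u$ sits in a narrow well and leaks a little information about the last noise value. The controller first uses this leak to clear digits of the register. The states of the plant are then written into the cleared digits, where the controller can read them.

Put $b_n=c_0b(n)$ for a small constant $c_0$, and let $\ell_n=\ell(b_n)$ and $\eps_n=\eps(b_n)$. Then $n\eps_n^2\asymp\EE_n$. Let
\[
m(u)=-\tfrac12\operatorname{sgn}(u)\min\{\omega(|u|),1\}.
\]
If $\omega(t)=t$, take $m\equiv0$ instead.

The noise is $Z_n=(W_n,X_n,Y_n)\in S_0\times\{\pm1\}^2$, and the action is $A_n=(A_n^0,s_n)\in U_0\times[-1,1]$. Given $\F_n$, the three coordinates of $Z_{n+1}$ are independent, $W_{n+1}$ is as in (\ref{plant}), and
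\[
E[X_{n+1}\mid\F_n]=m(u_n),\qquad E[Y_{n+1}\mid\F_n]=\tfrac12s_n\,(X_n-m(u_n)).
\]
For frozen $u$, every action preserves the product law under which $W\sim\pi^0$, $EX=m(u)$ and $EY=0$. All transition probabilities are bounded below, and $|m(u)-m(u')|\le\omega(|u-u'|)$. So \textbf{(B3)} and \textbf{(B4)} hold.

With $\bar\tau=\min(\tau^2,1)$, the faster recursion is
\begin{align*}
\tau_{n+1}&=\tau_n-b_n\tau_n, & y_{n+1}&=y_n+b_n\big[\bar\tau_n\Psi(1-\zeta_n/\bar\tau_n,Z_n)-3y_n\big],\\
\zeta_{n+1}&=\zeta_n+b_n(\bar\tau_n-3\zeta_n), & u_{n+1}&=u_n+b_n(X_n-u_n).
\end{align*}
Each $\Psi(\cdot,z)$ will be $1$-Lipschitz and supported in $[0,1]$, and the term containing it is $0$ when $\tau=0$. The partial derivatives of $\bar\tau\Psi(1-\zeta/\bar\tau,z)$ in $\bar\tau$ and $\zeta$ are bounded by $2$. So we can fix $c_0$, independently of $\Psi$, such that \textbf{(B2)} holds and $b_0<1/4$.

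Since $|\Psi|\le1$ and $um(u)\le0$,
\[
c_0^{-1}\,w\cdot\bar g\le-\tau^2+|\tau|(|\zeta|+|y|)-3\zeta^2-3y^2-u^2\le-\tfrac12\|w\|^2 .
\]
Thus \textbf{(B5)} holds with $\lambda\equiv0$ and $V=\|w\|^2$. On every path, $(\tau_n,\zeta_n,y_n)\to0$. After a deterministic time we also have $|u_n|\le2$, and $\theta_n$ stays in a ball that depends only on the plant.

Fix an initial point with $\tau_0\neq0$, and a time $n_1$. From now on $P$ and $E$ are conditioned on an arbitrary atom of $\F_{n_1}$. The construction and all constants are independent of these choices. Only the meaning of ``large $n$'' depends on them.

\begin{lem}[The register]\label{reg}
Given any functions $\eta_n:S\to[-1,1]$, one can choose $\Psi$ and constants $\Lambda_n>0$ so that $v_n=y_n/(\Lambda_n\tau_n^2)$ satisfies $v_{n+1}=v_n+\eta_n(Z_n)$ for all large $n$.
\end{lem}

\begin{proof}
Define $q_n$ by $1-q_n=(1-3b_n)/(1-b_n)^2$, so that $b_n\le q_n<1$. The products $\Lambda_n=\prod_{i<n}(1-q_i)$ decay faster than any power of $n$. Once $|\tau_n|\le1$, the quantity $e_n=1-\zeta_n/\tau_n^2$ obeys
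\[
e_{n+1}=(1-q_n)e_n+q_n\bar e_n,\qquad\bar e_n=b_n/(1+b_n).
\]
Let $e_n^*$ solve this recursion with $e_0^*=1$. Then $e_n-e_n^*=O(\Lambda_n)$. By induction $e_n^*\ge\bar e_{n-1}$. By regularity, for large $n$,
\[
e_n^*-e_{n+1}^*\ge q_n(\bar e_{n-1}-\bar e_n)\ge c\,b_n^2/n\ge n^{-3}.
\]
So for a large $n_0$, the intervals $I_n=[e_n^*-2n^{-4},e_n^*+2n^{-4}]$, $n\ge n_0$, are disjoint and lie in $[0,1]$.

On the middle half of $I_n$ put
\[
\Psi(\cdot,z)=\eta_n(z)(1-b_n)^2\Lambda_{n+1}/b_n .
\]
Interpolate linearly to $0$ at the ends of $I_n$, and put $\Psi=0$ elsewhere. The slopes are at most $n^4\Lambda_{n+1}/b_n$, which is at most $1$ if $n_0$ is large. Eventually $e_n$ lies in the middle half of $I_n$, and then
\[
y_{n+1}/\tau_{n+1}^2=(1-q_n)\,y_n/\tau_n^2+\Lambda_{n+1}\eta_n(Z_n).
\]
Divide by $\Lambda_{n+1}$.
\end{proof}

\begin{lem}[The leak]\label{leak}
Let $\hat u_n=u_n/\ell_n$. There is a constant $C_0$ such that $\limsup_nE\cosh(\hat u_n/100)\le C_0$. Moreover, for large $n$,
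\begin{equation}\label{gain}
\Gamma_n:=\tfrac12E\big[\tanh(\hat u_{n+1})(X_n-m(u_n))\mid\F_{n-1}\big]\ \ge\ \frac{3\eps_n}{8\cosh^2(|\hat u_n|+1)}-6\eps_n^2 .
\end{equation}
\end{lem}

\begin{proof}
We have $1\le\ell_n/\ell_{n+1}\le b_n/b_{n+1}=1+o(b_n)$. So for large $n$,
\[
\hat u_{n+1}=(1-r_n)\hat u_n+\eps_n'X_n,\qquad b_n/2\le r_n\le b_n,\qquad\eps_n\le\eps_n'\le2\eps_n .
\]
Since $|u_n|\le2$, we get $|\hat u_{n+1}-\hat u_n|\le4\eps_n$. Also $|u_n-u_{n-1}|\le4b_n=o(\ell_n)$. Given $\F_{n-1}$, the variable $X_n$ has mean $m_-=m(u_{n-1})$.

Suppose $|\hat u_n|\ge2$. Then $u_{n-1}$ has the sign of $u_n$ and $|u_{n-1}|\ge\ell_n$, so $|m_-|\ge\eps_n/2$. The conditional mean of $\hat u_{n+1}-\hat u_n$ therefore points towards $0$ and has size at least $\eps_n^2/2$. When $\omega(t)=t$ and $m\equiv0$, the same follows from $r_n|\hat u_n|\ge b_n=\eps_n^2$. If $|\hat u_n|<2$, the conditional mean is $O(\eps_n^2)$, by concavity of $\omega$ and (\ref{scal}). Taylor's formula, with the cases $|\hat u_n|\ge100$ and $|\hat u_n|<100$ treated separately, now gives
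\[
E[\cosh(\hat u_{n+1}/100)\mid\F_{n-1}]\le(1-c\eps_n^2)\cosh(\hat u_n/100)+C\eps_n^2 .
\]
As $\sum_n\eps_n^2=\infty$, the first claim follows.

For the second claim put $u^\circ=(1-r_n)\hat u_n$. Then
\[
2\Gamma_n=\frac{1-m_-^2}{2}\big[\tanh(u^\circ+\eps_n')-\tanh(u^\circ-\eps_n')\big]+(m_--m(u_n))\,E[\tanh\hat u_{n+1}\mid\F_{n-1}].
\]
The first term is at least $\frac34\eps_n\cosh^{-2}(|\hat u_n|+1)$. It remains to bound the second by $12\eps_n^2$ in absolute value. If $|u_n|\le8b_n$, its two factors are at most $\eps_n$ and $12\eps_n$. Otherwise, by concavity, they are at most $4b_n\omega(|u_n|)/|u_n|$ and $\min(1,2|u_n|/\ell_n)$. Their product is then at most $8b_n\omega(\ell_n)/\ell_n=8\eps_n^2$.
\end{proof}

Since $\ell_n=O(\sqrt{b_n})$, the first claim and the Borel--Cantelli lemma give $u_n\to0$. Hence $w_n\to0$ a.s.

\begin{lem}[Clearing and reading]\label{read}
For every $\varrho>0$ there is $c_\varrho>0$ with the following property. Let $J=\lceil c_\varrho\EE_N\rceil$. For all large $N$ one can prescribe, on the epoch $[N,3N)$, functions $\eta_n$, blind rules for $s_n$, and estimates $\widehat W_n$ that depend only on $n$ and $w_{n+1}$, such that
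\[
P(\widehat W_n\ne W_n)\le\varrho\qquad(2N\le n<2N+J).
\]
This holds whatever is done outside the epoch, and whatever actions $A_n^0$ are used.
\end{lem}

\begin{proof}
Let $\langle t\rangle\in[-\frac12,\frac12)$ be the signed distance from $t$ to the nearest integer. Fix $\xi\in(0,1)$. By Lemma \ref{leak} there is $R$ such that $P(|\hat u_n|>R)\le\xi$ for large $n$. Put $c_R=\frac38\cosh^{-2}(R+1)$ and $\mu=c_R\xi$.

A \emph{session at scale $\delta\le1$} is a stretch of times in $[N,2N)$ on which
\[
\eta_n(Z_n)=\delta\mu\eps_nY_n,\qquad s_n=-\tanh(\hat u_{n+1})\,\langle v_{n+1}/\delta\rangle .
\]
The rule for $s_n$ is blind. Write $\varphi_n=\langle v_n/\delta\rangle$ and $d_n=E\varphi_n^2$, and let $n$ and $n+1$ belong to the session. The variable $\varphi_{n+1}$ is determined by $\F_{n-1}$ and $Y_n$, so it is conditionally independent of $X_n$ given $\F_{n-1}$. By (\ref{gain}),
\[
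E[\varphi_{n+1}Y_{n+1}]=-E[\varphi_{n+1}^2\Gamma_n]\le-c_R\eps_n(d_{n+1}-\xi)+6\eps_n^2 .
\]
Also $\varphi_{n+2}^2\le(\varphi_{n+1}+\mu\eps_{n+1}Y_{n+1})^2$. Once $6\eps_n\le c_R\xi/2$, these two inequalities give
\[
d_{n+2}-2\xi\le(1-2\mu c_R\,\eps_n\eps_{n+1})(d_{n+1}-2\xi).
\]
Hence there is $C_\xi$ such that a session of $M=\lceil C_\xi\eps_{2N}^{-2}\rceil$ steps ends with
\begin{equation}\label{clear}
E\langle v/\delta\rangle^2\le3\xi ,
\end{equation}
whatever the initial content of the register.

Since $N\eps_{2N}^2\asymp\EE_N$, we have $JM\le N$ for large $N$ if $c_\varrho$ is small in terms of $\xi$. Starting at time $N$, run $J$ consecutive sessions at the scales $\delta_j=N^{-2j}$, $j=1,\dots,J$. Then use the scales in reverse order: at time $n=2N+J-j$ put
\[
\eta_n(Z_n)=\delta_jW_n/r .
\]
Let $\widehat W_n$ be the $W\in S_0$ for which $W/r$ is nearest to $v_{n+1}/\delta_j$ modulo $1$. Wherever $\eta_n$ or $s_n$ has not been specified, it is $0$.

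Between the end of session $j$ and time $n=2N+J-j$, only scales finer than $\delta_j$ are used. They move $v/\delta_j$ by at most $2N\cdot N^{-2}$. So for large $N$, an error at time $n$ requires $|\langle v/\delta_j\rangle|\ge1/(3r)$ at the end of session $j$. By (\ref{clear}) this has probability at most $27r^2\xi$. Choose $\xi$ so that this is at most $\varrho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
For $N=\lfloor n/3\rfloor$ and large $n$ we have $a(3N)\EE_N\ge a(n)\EE_n/4$. So we can choose disjoint epochs $[N,3N)$ along which $a(3N)\EE_N$ is bounded away from $0$ in case (i), and tends to infinity in case (ii). Measure the \emph{duration} of a set of times by $\sum a(n)$. The reading window of Lemma \ref{read} has duration at least $c_\varrho\,a(3N)\EE_N$. The duration of $[N,2N)$ tends to infinity, because $\EE_N=o(N)$.

For a policy $\psi:S_0\to U_0$, let $P_\psi(W,\cdot)=P_{\psi(W)}(W,\cdot)$, and let $\nu_\psi$ be its invariant law. A \emph{task} is a tolerance $\varrho$ together with a piecewise constant family of policies $\psi_t$, $0\le t\le T$. Its \emph{target} is $\theta(T)$, where
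\[
\dot\theta(t)=h_0(\theta(t),\nu_{\psi_t}),\qquad\theta(0)=\theta^* .
\]
A task can be performed in an epoch whose reading window has duration at least $T$. In that window we use $A_n^0=\psi_t(\widehat W_n)$, where $t=\sum_{i=2N}^{n-1}a(i)$, for as long as $t<T$. At all other times we use one fixed action. This control is blind. Once tasks have been assigned to the epochs, all the $\eta_n$ are fixed, and Lemma \ref{reg} supplies $\Psi$.

\emph{Claim.} There is a constant $C$, depending only on the plant, with the following property. If a task is performed infinitely often, then a.s.\ $\{\theta_n\}$ has a limit point within $3Ce^{LT}T\varrho$ of its target.

To prove this, let $H_\psi(\theta,\cdot)$ be the centred solution of $H_\psi-P_\psi H_\psi=h_0(\theta,\cdot)-h_0(\theta,\nu_\psi)$. It is Lipschitz in $\theta$, and
\[
h_0(\theta_n,W_n)-h_0(\theta_n,\nu_\psi)=H_\psi(\theta_n,W_n)-H_\psi(\theta_n,W_{n+1})+M_{n+1}+O\big(1\{A_n^0\ne\psi(W_n)\}\big),
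\]
where the $M_{n+1}$ are bounded martingale differences. Multiply by $a(n)$ and sum over a stretch of bounded duration after time $N$. The differences of $H_\psi$ contribute $O(a(N))$, by Abel summation. The martingale contributes $O(\sqrt{a(N)})$ in $L^2$, uniformly over the stretch, by Doob's inequality.

Apply this first to the fixed action, on a final part of $[N,2N)$ of arbitrary fixed duration. There the indicator vanishes and $\nu_\psi=\pi^0$. Gronwall's inequality and global asymptotic stability give $E\|\theta_{2N}-\theta^*\|\to0$. Apply it next to the pieces of the task. By Lemma \ref{read}, the indicators contribute at most $CT\varrho+o(1)$ in mean. By Gronwall's inequality, the mean distance from the target at the end of the task is at most $Ce^{LT}T\varrho+o(1)$.

So in each late performance the distance is at most $3Ce^{LT}T\varrho$ with probability at least $\frac12$. The event that this occurs infinitely often thus has conditional probability at least $\frac12$ given $\F_{n_1}$, for every $n_1$. By L\'evy's zero--one law it has probability one. This proves the claim.

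We also use the standard fact that $D$ is the convex hull of the laws $\nu_\psi$ \cite{derman}.

(i) Choose $\psi$ with $\upsilon=\|h_0(\theta^*,\nu_\psi)\|>0$, and $\varrho$ with $3Ce^L\varrho\le\upsilon/4$. Choose $T\le1$ so small that the task $\psi_t\equiv\psi$ fits in every late reading window, and that its target is at distance at least $\upsilon T/2$ from $\theta^*$. Perform this task in every late epoch. By the claim, $\limsup\|\theta_n-\theta^*\|\ge\upsilon T/4$ a.s.

(ii) Now every task fits in all sufficiently late windows. There are countably many tasks with rational tolerance, horizon and switching times. Assign infinitely many epochs to each of them. By the claim, a.s.\ all their targets are limit points.

Every solution of (\ref{di}) solves $\dot\theta=h_0(\theta,\nu(t))$ for a measurable $D$-valued function $\nu$. Such a function is a weak$^*$ limit of piecewise constant functions with values among the $\nu_\psi$ and rational switching times. The equation is linear in $\nu$ and Lipschitz in $\theta$, so the corresponding solutions converge. Hence the targets are dense in $\mathcal R$.

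The argument used only that $a(n)$ is non-increasing, non-summable and tends to $0$. It therefore applies to a plant run with steps $b(n)$. In that case take $h=0$, and add to $V$ a smooth Lyapunov function for $\theta^*$, which exists by the converse Lyapunov theorem \cite{massera}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{power}]
Here $\EE_n\asymp n^{1-2\alpha\beta/(1+\alpha)}$. Sufficiency is Theorem \ref{pos}. For necessity, apply Theorem \ref{neg}(i) to the plant (\ref{toy}), with its field multiplied by a small constant.
\end{proof}

\begin{rmk}
The null set in Theorem \ref{pos} cannot be removed. Take $\eta_n(z)=r^{-n-1}W$ in Lemma \ref{reg}, and start from $(\tau_0,\zeta_0,y_0)=(1,0,0)$. Then $v_{n+1}=\sum_{i=n_0}^nr^{-i-1}W_i$. A blind controller can read every $W_n$ with $n\ge n_0$, however small $a(n)$ is.
\end{rmk}

\begin{rmk}
It also matters that the controller sees the \emph{latest} iterate. In (\ref{toy}), allow the action $0$ as well, and let $\mathrm{sq}(t)=(-1)^{\lfloor t/2\rfloor}$. For $n$ divisible by $3$ put
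\[
A_n=\mathrm{sq}\big((1-a(n))\theta_n/a(n)\big),\qquad A_{n+1}=\mathrm{sq}\big(\theta_{n+1}/a(n)-1\big)=Z_nA_n,\qquad A_{n+2}=0 .
\]
Each $A_i$ is a function of $\theta_i$, which is one step out of date. For such $n\ge3$, the means of $Z_n,Z_{n+1},Z_{n+2}$ are $0,0,\frac14$. Hence $E\theta_n\to\frac1{12}$ from every initial point, for all step sizes satisfying \textbf{(B1)}.
\end{rmk}

\section{Application: Off-policy temporal difference learning with replay}\label{app}

\subsection{\textit{Problem Definition}}

Let $S$ be a finite memory of transitions. An item $z$ carries features $\phi_z,\phi_z'\in\R^d$, a reward $R_z$ and an importance ratio $\rho_z>0$. Assume that the $\phi_z$ span $\R^d$. With discount factor $\gamma$, put $\delta_z(\theta)=R_z+\gamma\theta^T\phi_z'-\theta^T\phi_z$. The TDC algorithm \cite{sutton}, with both updates weighted by $\rho_z$, is (\ref{slow})--(\ref{fast}) with
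\[
h(x,z)=\rho_z\big[\delta_z(\theta)\phi_z-\gamma\phi_z'\phi_z^Tw\big],\qquad g(x,z)=\rho_z\big[\delta_z(\theta)-\phi_z^Tw\big]\phi_z .
\]
In the spirit of prioritized replay \cite{schaul}, let $\pi_\theta(z)\propto1+c\,|\delta_z(\theta)|^\alpha$, where $c\ge0$ and $0<\alpha\le1$. An action is a symmetric stochastic matrix on $S$ whose entries are at least some fixed positive number. The next item is drawn by a Metropolis step for $\pi_{\theta_n}$, with this matrix as the proposal.

A scheduler chooses the matrix as an arbitrary Borel function of $n$ and $(\theta_{n+1},w_{n+1})$. For example, it may sort the memory by TD error and favour neighbours in that order, which is a discontinuous rule. Let $\mathbf A_\theta$, $\mathbf C_\theta$ and $\mathbf b_\theta$ be the $\pi_\theta$-averages of $\rho_z\phi_z(\phi_z-\gamma\phi_z')^T$, $\rho_z\phi_z\phi_z^T$ and $\rho_zR_z\phi_z$.

\subsection{\textit{Convergence Proof}}

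\begin{thm}
Assume \textbf{(B1)}, that $b(0)$ is small enough for \textbf{(B2)}, and that $a(n)\EE_n\to0$ for $\omega(t)=t^\alpha$. Fix any scheduler. From almost every initial point, a.s.\ on the event that the iterates are bounded, the limit set of $\{\theta_n\}$ is internally chain transitive for
\[
\dot\theta=\mathbf A_\theta^T\mathbf C_\theta^{-1}(\mathbf b_\theta-\mathbf A_\theta\theta).
\]
This o.d.e.\ does not depend on the scheduler. If $c=0$, the condition on $a(n)\EE_n$ may be replaced by $\sum_nb(n)^2<\infty$. If in addition $\mathbf A$ is non-singular, then $\theta_n\to\mathbf A^{-1}\mathbf b$ on the same event.
\end{thm}

\begin{proof}
The transition probabilities and $\pi_\theta$ are locally bounded below and locally $\alpha$-H\"older. With Remark \ref{doeblin}, this gives \textbf{(B3)} and \textbf{(B4)}. We have
\[
\bar g=\mathbf b_\theta-\mathbf A_\theta\theta-\mathbf C_\theta w,\qquad\bar h=\bar g+\mathbf A_\theta^Tw ,
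\]
and $\mathbf C_\theta$ is positive definite. So \textbf{(B5)} holds with $\lambda(\theta)=\mathbf C_\theta^{-1}(\mathbf b_\theta-\mathbf A_\theta\theta)$ and $V=\|w-\lambda(\theta)\|^2$. Theorem \ref{pos}(i) gives the first claim.

If $c=0$ we may take $\omega(t)=t$. Square-summability and monotonicity give $b(n)=o(n^{-1/2})$, so $\EE_n=o(n^{1/2})$ and $a(n)\EE_n\to0$. The o.d.e.\ is then linear, and $\mathbf A^T\mathbf C^{-1}\mathbf A$ is positive definite when $\mathbf A$ is non-singular.
\end{proof}

\section{Conclusion}\label{concl}

For controlled Markov noise whose actions share an invariant law, we have determined when a controller that sees only the latest iterates can defeat the o.d.e.\ method. The criterion compares the step size with $\EE_n$, which depends on the faster step size and on the modulus of continuity of the kernel. Well beyond the threshold, a blind controller can recover the full reachable set of the differential inclusion.

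As in \cite{KB}, the positive results take stability of the iterates as given. The converse is proved for regular faster step sizes, and it uses a faster recursion built for the purpose. Whether the same threshold is attained by linear recursions such as TDC remains open.

\end{document}
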